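# THE LAW OF THE LOGARITHM FOR KERNEL DENSITY ESTIMATORS WITH ARBITRARY WINDOW-WIDTHS

Claude

*Autonomous unpublished manuscript*

*We find the almost sure upper limit of the normalized maximal deviation of a kernel density estimator from its mean, for every sequence of bandwidth matrices, or of sets of such matrices, that tends to zero. The deviation is taken over a bounded open set near which the density is continuous and positive. The kernel is bounded and integrable and satisfies an integrated Hölder condition; if its support is unbounded, the density must be bounded. A necessary and sufficient condition for Stute's law of the logarithm follows. In the plane, a slow rotation of the window is enough to change the constant in that law.*

*Key words and phrases.* Kernel density estimator, law of the logarithm, bandwidth matrix, affine group.

## Introduction

Let $\xi_1,\xi_2,\dots$ be independent observations from a distribution $F$ on $\mathbb R^d$ with density $f$. For an invertible matrix $H$ write $|H|=|\det H|$ and $\ell(H)=\ln|H|^{-1}$. The estimator with kernel $K$ and window $H$, and its mean, are

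$$f_{n,H}(t)=\frac1{n|H|}\sum_{i\le n}K\big(H^{-1}(t-\xi_i)\big),\qquad \bar f_H(t)=\mathbb E f_{n,H}(t).$$

The random error on a set $J$ is measured by

$$R_n(H)=\sqrt{\frac{n|H|}{2\ell(H)}}\;\sup_{t\in J}\frac{|f_{n,H}(t)-\bar f_H(t)|}{\|K\|_2\sqrt{f(t)}}.$$

Stute (1982, Theorem 1.3) proved that $R_n(a_n)\to1$ almost surely when $d=1$, $K$ has bounded variation and bounded support, $f$ is continuous and positive around the bounded interval $J$, and

$$\text{(i) } a_n\downarrow0,\ na_n\uparrow\infty,\qquad \text{(ii) } \ell(a_n)/na_n\to0,\qquad \text{(iii) } \ell(a_n)/\ln\ln n\to\infty .$$

Multivariate and functional versions, and versions for more general kernel estimators, are due to Stute (1984), Deheuvels and Mason (1992), Einmahl and Mason (2000), Giné and Guillou (2002) and Mason (2004). Einmahl and Mason (2005) found the order of the error uniformly in the bandwidth. Varron (2008) obtained the exact constant uniformly over scalar windows lying between two sequences that satisfy (i)–(iii), and Deheuvels and Ouadah (2013) obtained it in probability over a wider range. For regular sequences on the boundary of (ii) or (iii), see Mason, Shorack and Wellner (1983) and Deheuvels and Mason (1992). As far as we know, the exact results concern scalar windows or windows with fixed axes, and no necessary and sufficient condition on a general sequence of windows has been given.

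In this paper (i)–(iii) are dropped. We work under conditions (F) and (K) of Section 1, which cover Stute's densities and kernels. For any sets $\mathcal H_n$ of invertible matrices whose norms tend to zero uniformly, Theorem 2.2 evaluates

$$\limsup_{n\to\infty}\ \sup_{H\in\mathcal H_n}R_n(H).$$

The answer involves the limit points of $\ell(H)/n|H|$ and an exponent $\theta$ which counts the essentially different pairs $(n,H)$. Stute's law holds uniformly on $\mathcal H_n$ if and only if (ii) holds uniformly and $\theta=0$. Under (ii), with $\theta$ finite, the limit points of $R_n(H)$ fill the interval $[1,\sqrt{1+\theta}\,]$. These statements come from a general law, Theorem 1.5, in which the locations and the norming may also be prescribed. Section 3 gives the exact norming when the orientation of the window is free. We do not treat functional limit laws or suprema over all of $\mathbb R^d$.

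Normings by entropy for local empirical processes go back to Alexander (1987). Gaussian fields indexed by the location, scale and rotation of a kernel were studied by Shafie, Sigal, Siegmund and Worsley (2003) and by Adler, Subag and Taylor (2012). Our upper bounds use standard chaining with brackets. The lower bounds combine a second moment estimate with concentration, a device of Frieze (1990). They also use the link between nearly orthogonal peaks and improved concentration, known for Gaussian fields from work of Chatterjee; see Ding, Eldan and Zhai (2015).

## 1. Limit theorems

The following conditions are in force throughout.

**(K)** $K$ is a bounded integrable Borel function with $\|K\|_2>0$. For some $\alpha\in(0,1]$, the function $\omega_\delta(y)=\sup\{|K(z)-K(y)|:|z-y|<\delta(1+|y|)\}$ satisfies $\int\omega_\delta\le C\delta^\alpha$ for $0<\delta\le1/2$.

**(F)** $J$ is a nonempty bounded open set, and $F$ has a continuous positive density $f$ on a neighbourhood of $\bar J$. If $K$ has unbounded support, then $F$ has a bounded density on $\mathbb R^d$.

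On the line, every kernel of bounded variation with bounded support satisfies (K), since $\omega_\delta(y)$ is at most its variation over $[y-C\delta,y+C\delta]$. Other examples are Hölder kernels with bounded support, indicators of convex bodies and the Gaussian kernel. We normalize $\|K\|_2=1$. A statement holds "with probability at least $\pi$" if it holds on a measurable set of that probability. We write $\asymp$ for equality up to bounded positive factors.

Let $GL_d$ be the group of invertible $d\times d$ matrices, with operator norm $\|\cdot\|$. For $p=(n,t,H)$ in $\mathcal P=\mathbb N\times J\times GL_d$ put

$$K_p(\cdot)=K(H^{-1}(t-\cdot)),\quad \lambda(p)=n|H|f(t),\quad S(p)=\sum_{i\le n}\big(K_p(\xi_i)-\mathbb EK_p(\xi_i)\big),\quad Z(p)=\frac{S(p)}{\sqrt{\lambda(p)}}.$$

Thus $R_n(H)=\sup_{t\in J}|Z(n,t,H)|/\sqrt{2\ell(H)}$. The vector $Y_i=H^{-1}(t-\xi_i)$ has density $|H|f(t-Hy)$. For small $\|H\|$, condition (F) bounds this density by $C|H|$ on the supports of all functions integrated below.

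We regard $\mathcal P$ as a subset of the group $\Gamma=(0,\infty)\times\mathbb R^d\times GL_d$, with product

$$(n,t,H)(r,v,B)=(nr,\ t+Hv,\ HB)$$

and left Haar measure $d\mu=n^{-1}|H|^{-d-1}\,dn\,dt\,dH$. A *cell* is a left translate of

$$U=\{(r,v,B):\ \tfrac12<r<2,\ |v|<1,\ \|B\|<2,\ \|B^{-1}\|<2\}.$$

For relatively compact $A\subset\Gamma$, let $N(A)$ be the least number of cells covering $A$. If $V$ is a compact neighbourhood of the identity, then:

- **(N1)** $A$ is covered by at most $C_VN(A)$ sets $pV$ with $p\in A$;
- **(N2)** $A$ contains at least $c_VN(A)$ points such that $p^{-1}q\notin V$ for any two of them;
- **(N3)** $N(A)\asymp\mu(AU)$.

For (N1), cover $U$ by finitely many translates of a neighbourhood $W$ with $W^{-1}W\subset V$. For (N2), enlarge $V$ to a symmetric set and take a maximal separated subset of $A$; the corresponding translates of $V$ cover $A$. For (N3), note that $\mu(AU)\le N(A)\mu(UU)$, and use (N2) to find $cN(A)$ disjoint cells $pU$ with $p\in A$.

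The tails of $Z$ are described by

$$\Psi(s)=\int(e^{sK}-1-sK),\qquad I_\pm(y)=\sup_{s\ge0}\big(sy-\Psi(\pm s)\big),\qquad I=\min(I_+,I_-),\qquad y\ge 0 .$$

Call a sign $\sigma$ *steep* if $\sigma K>0$ on a set of positive measure. In that case $s\mapsto\sigma\Psi'(\sigma s)$ maps $[0,\infty)$ onto itself, with a positive derivative that equals $1$ at $0$. So the supremum defining $I_\sigma(y)$ is attained at $s=I_\sigma'(y)$. Moreover $I_\sigma(y)\sim y^2/2$ at $0$, and on bounded sets $s\asymp y$ and $I_\sigma(y)\asymp y^2$.

If $-\sigma$ is not steep, then $\Psi(-\sigma s)\le\Psi(\sigma s)$ for $s\ge0$, and $I=I_\sigma$. Hence the minimum is always attained at a steep sign, and $I$ is an increasing homeomorphism of $[0,\infty)$. By convexity and the bounds just stated, for bounded $y$,

$$(1+\gamma)I(y)\le I((1+\gamma)y)\le(1+C\gamma)I(y),\qquad0\le\gamma\le1.\tag{1.1}$$

A sign with $\sigma\int K^3\ge0$ is steep. For this sign $\Psi(\sigma s)>s^2/2$ when $s>0$, because $e^w>1+w+w^2/2+w^3/6$ for $w\neq0$. Therefore $I(y)<y^2/2$ for all $y>0$. Define $\chi$ by

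$$I\big(\sqrt{2w}\,\chi(w)\big)=w,\qquad\chi(0)=1 .$$

Then $\chi$ is continuous, and $\chi>1$ on $(0,\infty)$. With $\lambda=\lambda(p)$, set

$$u(p,x)=\sqrt{2x}\,\chi(x/\lambda),\qquad G(p)=\lambda I\big(|Z(p)|/\sqrt\lambda\big),\qquad\text{so that }|Z(p)|=u(p,G(p)).$$

Fix $D\ge1$. We call $p\in\mathcal P$ *$(x,\delta)$-regular* if $\|H\|\le\delta$ and $1/\delta\le x\le D\lambda(p)$. For such points $u(p,x)\asymp\sqrt x$. Constants $C$ may depend on $K,F,J,D$ and on the number $M$ below.

For an affine map $a$ put $\|a\|=\sup_y|a(y)|/(1+|y|)$. Let $V_\delta$ be the set of $(r,v,B)$ for which $|r-1|\le\delta$ and the map $a(y)=B^{-1}(y+v)$ satisfies $\|a-\mathrm{id}\|\le\delta$. If $q=p(r,v,B)$, then $K_q(\xi_i)=K(a(Y_i))$.

**LEMMA 1.1.** *Given $\varepsilon,M>0$ there is $\delta>0$ with the following property. If $p$ is $(x,\delta)$-regular, then with probability at least $1-e^{-Mx}$*

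$$|Z(q)-Z(p)|\le\varepsilon\sqrt x\quad\text{for all }q\in pV_\delta\cap\mathcal P.$$

PROOF. Put $\nu_k(g)=\sum_{i\le k}(g(Y_i)-\mathbb Eg(Y_i))$. If $|g|\le2\|K\|_\infty$ and $\int|g|\le\rho$, the maximal form of Bernstein's inequality gives

$$\mathbb P\Big(\max_{k\le2n}|\nu_k(g)|>C(\sqrt{\lambda\rho z}+z)\Big)\le2e^{-z}.\tag{1.2}$$

In particular $|S(p)|\le C\sqrt{\lambda x}$ outside probability $2e^{-(M+1)x}$. Also $\lambda(q)/\lambda(p)\to1$ uniformly as $\delta\to0$. So it suffices to show, for any $\varepsilon'>0$ and small $\delta$, that $|S(q)-S(p)|\le\varepsilon'\sqrt{\lambda x}$ for all $q$, outside probability $Ce^{-(M+1)x}$.

If $\|a-\mathrm{id}\|\le1/4$, then $1+|a(y)|\ge\frac34(1+|y|)$. Hence

$$|K\circ a'-K\circ a|\le\omega_{2\rho}\circ a\qquad\text{whenever }\|a'-a\|\le\rho.\tag{1.3}$$

Suppose first that $x\le\tau\lambda$, where $\tau<1/4$ will be chosen. Let $\rho_j=2^{-j}\delta$. Take $\rho_j$-nets of the ball $\{\|a-\mathrm{id}\|\le\delta\}$ with at most $e^{Cj}$ points, the net for $j=0$ being $\{\mathrm{id}\}$. Let $a_j$ be a point of the $j$th net nearest to $a$, and let $l=\lceil\alpha^{-1}\log_2\sqrt{\lambda/x}\rceil$.

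By (1.3) and (K), the link $K\circ a_j-K\circ a_{j-1}$ has $L^1$-norm at most $C\rho_j^\alpha$. With $g=\omega_{2\rho_l}\circ a_l$ and $k\le2n$, the remainder satisfies

$$|\nu_k(K\circ a-K\circ a_l)|\le|\nu_k(g)|+C\lambda\rho_l^\alpha\le|\nu_k(g)|+C\delta^\alpha\sqrt{\lambda x}.$$

Apply (1.2) with $z=(M+1)x+C'j$ to all links of level $j\le l$, and with $j=l$ to all functions $g$. Apply Bernstein's inequality also to the sums of $K(Y_i)-\mathbb EK(Y_i)$ over the at most $\delta n$ indices between $n$ and $nr$. For $C'$ large, we get outside probability $Ce^{-(M+1)x}$

$$|S(q)-S(p)|\le C\delta^{\alpha/2}\sqrt{\lambda x}+Cl^2x\le C\sqrt{\lambda x}\,\Big(\delta^{\alpha/2}+\sqrt{x/\lambda}\,\ln^2(\lambda/x)\Big).$$

This is small enough once $\tau$ and $\delta$ are small. Fix such a $\tau$.

If $x>\tau\lambda$, then $|S(q)-S(p)|\le\Delta+\mathbb E\Delta$, where

$$\Delta=\sum_{i\le2n}\omega_{2\delta}(Y_i)+\sum_{|i-n|\le\delta n}|K(Y_i)| .$$

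Regularity gives $\delta n\ge1$ for small $\delta$, so $\mathbb E\Delta\le C\delta^\alpha x/\tau$. Since $\Delta$ is a sum of independent, bounded, nonnegative variables, $\ln\mathbb Ee^{s\Delta}\le C_s\delta^\alpha x/\tau$ for $s>0$. Given $\varepsilon''>0$, take $s=(M+2)/\varepsilon''$ and then $\delta$ small. This gives $\mathbb P(\Delta>\varepsilon''x)\le e^{-(M+1)x}$. As $x\le\sqrt{D\lambda x}$, the proof is complete. □

Windows far apart in $\Gamma$ may well intersect, but their overlap is small.

**LEMMA 1.2.** *For each $\eta>0$ there is a compact neighbourhood $V$ of the identity such that*

$$\min(n,n')\,\mathbb E|K_p(\xi_1)K_q(\xi_1)|\le\eta\sqrt{\lambda(p)\lambda(q)}\tag{1.4}$$

*for all $p=(n,t,H)$ and $q=(n',t',H')$ in $\mathcal P$ with $\|H\|,\|H'\|$ small and $p^{-1}q\notin V$.*

PROOF. Let $p^{-1}q=(r,v,B)$. The left side of (1.4), divided by $\sqrt{\lambda(p)\lambda(q)}$, is at most $C\min(r,1/r)^{1/2}c(v,B)$, where

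$$c(v,B)=|B|^{-1/2}\int|K(y)K(B^{-1}(y+v))|\,dy\le1.$$

We must show that $c(v,B)\to0$ as $(v,B)$ leaves compact sets. By Cauchy–Schwarz and truncation in $L^2$, it is enough to do so when $K$ is the indicator of a ball of radius $\rho$ about $0$.

Let $\beta_i$ be the singular values of $B$. Enclosing the ball and the ellipsoid in boxes with common axes gives

$$c(v,B)\le(2\rho)^d\prod_i\min(\beta_i,1/\beta_i)^{1/2}.$$

This is small if $\|B\|$ or $\|B^{-1}\|$ is large. If $\|B\|$ is bounded and $|v|$ is large, then $c(v,B)=0$. □

Given $p$ and $x$, let $\sigma_p$ be a steep sign at which $I(y)$ is attained for $y=u(p,x)/\sqrt{\lambda(p)}$.

**LEMMA 1.3.** *As $\delta\to0$, uniformly over $(x,\delta)$-regular points,*

$$e^{-x-o(x)}\le\mathbb P\big(\sigma_pZ(p)\ge u(p,x)\big)\le\mathbb P\big(|Z(p)|\ge u(p,x)\big)\le e^{-x+o(x)}.$$

*If two such points satisfy (1.4), then*

$$\mathbb P\big(\sigma_pZ(p)\ge u(p,x),\ \sigma_qZ(q)\ge u(q,x)\big)\le e^{-2x+C\eta x+o(x)}.$$

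PROOF. For bounded $s$, dominated convergence and (F) give

$$n\,\mathbb E(e^{sK_p}-1-sK_p)=\lambda\Psi(s)+o(\lambda s^2).$$

Since $\mathbb E(e^{sK_p}-1)=O(|s||H|)$, it follows that

$$\ln\mathbb Ee^{sS(p)}=\lambda\Psi(s)+o(\lambda s^2).\tag{1.5}$$

The number $y$ is bounded, $\lambda I(y)=x$ and $\lambda y^2\asymp x$. For either sign there is $s\in[0,Cy]$ with $sy-\Psi(\pm s)\ge I(y)$. Chernoff's bound therefore gives the upper estimate.

For the lower estimate we may suppose $\sigma_p=+$. Fix $\gamma\in(0,1)$ and let $\Psi'(s)=(1+\gamma)y$. Under the measure with density $e^{sS(p)}/\mathbb Ee^{sS(p)}$ the observations remain independent, and $S(p)$ has mean $(1+o(1))\lambda\Psi'(s)$ and variance $O(\lambda)$. As $\lambda y^2\to\infty$, the event $\lambda y\le S(p)\le(1+2\gamma)\lambda y$ has probability at least $1/2$ under this measure. By (1.5),

$$\mathbb P(S(p)\ge\lambda y)\ge\tfrac12\exp\{-\lambda I_+((1+\gamma)y)-\gamma\lambda sy-o(x)\}\ge e^{-(1+C\gamma+o(1))x}.$$

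Now let $\gamma\to0$.

For the joint estimate use $\ln w\le w-1$ and the identity

$$e^{w+w'}-1-w-w'=(e^w-1-w)+(e^{w'}-1-w')+(e^w-1)(e^{w'}-1).$$

Let $s,s'$ be the signed optimal parameters at $p$ and $q$. Then (1.4) gives

$$\ln\mathbb Ee^{sS(p)+s'S(q)}\le\lambda(p)\Psi(s)+\lambda(q)\Psi(s')+C\eta|ss'|\sqrt{\lambda(p)\lambda(q)}+o(x).$$

The third term is at most $C\eta x$, and Chernoff's bound applies again. □

We also need Talagrand's inequality, in the form given by Massart (2000); see also Klein and Rio (2005). Let $W_i=(W_{i,k})_k$ be finitely many independent centered random vectors of finite dimension. Suppose that $|W_{i,k}|\le\beta$ and $\sum_i\mathbb EW_{i,k}^2\le v_0$ for all $k$, and put $\zeta=\max_k|\sum_iW_{i,k}|$. Then for $\gamma\in(0,1)$ and $z>0$, each of the events

$$\pm(\zeta-\mathbb E\zeta)\ge\gamma\,\mathbb E\zeta+4\sqrt{v_0z}+C_\gamma\beta z\tag{1.6}$$

has probability at most $e^{-z}$.

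**THEOREM 1.4.** *Given $\varepsilon\in(0,1/2)$ and $M>0$, there is $\delta>0$ such that the following holds for every relatively compact set $A$ of $(x,\delta)$-regular points.*

(a) *With probability at least $1-N(A)e^{-x}$, we have $|Z(p)|\le(1+\varepsilon)u(p,x)$ for all $p\in A$.*

(b) *If $N(A)\ge e^x$, then with probability at least $1-e^{-\delta x}$, some $p\in A$ has $|Z(p)|\ge(1-\varepsilon)u(p,x)$.*

(c) *If $N(A)\ge e^x$ and $x\le\delta\lambda(p)$ on $A$, then with probability at least $1-e^{-Mx}$, some $p\in A$ has $|Z(q)|\ge(1-\varepsilon)\sqrt{2x}$ for all $q\in pV_\delta\cap\mathcal P$.*

PROOF. For (a), take $\delta_1$ from Lemma 1.1, applied with $\varepsilon/3$ and exponent $2$. Take it so small that also $u(p,x)\le(1+\varepsilon/6)u(q,x)$ for $q\in pV_{\delta_1}\cap\mathcal P$. By (N1), $A$ is covered by $C_1N(A)$ sets $pV_{\delta_1}$ with $p\in A$.

By (1.1), $(1+\varepsilon/3)u(p,x)\ge u(p,(1+\varepsilon/3)x)$. By Lemma 1.3 (with $2D$ for $D$), $|Z(p)|$ exceeds this level with probability at most $e^{-(1+\varepsilon/4)x}$ when $\delta$ is small. So the assertion fails with probability at most

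$$C_1N(A)\big(e^{-(1+\varepsilon/4)x}+e^{-2x}\big),$$

which is at most $N(A)e^{-x}$ for small $\delta$.

For (b) and (c), fix $\gamma\in(0,1)$ and an integer $k\ge 1$. Below, $o(\cdot)$ refers to letting first $\delta\to0$ and then $\eta\to0$. Take $V$ from Lemma 1.2. By (N2) there are $\lfloor c_Ve^x\rfloor$ points $p_j\in A$ that satisfy (1.4) pairwise, where we may assume $c_V\le1$. Put

$$X_j=\sigma_{p_j}Z(p_j)/u(p_j,x).$$

The vector $(X_j)$ is a sum of independent centered vectors whose coordinates are bounded by $\beta=C\max_j(\lambda(p_j)x)^{-1/2}\le C/x$. Also $\operatorname{Var}X_j\le C/x$. By (1.4) and $\mathbb E|K_p|\le C|H|$, we have $|\operatorname{Cov}(X_i,X_j)|=o(1/x)$ for $i\ne j$.

Split the indices into $k$ groups, each of size $e^{x-o(x)}$. Let $\zeta_l$ be the maximum of $|X_j|$ over group $l$. By Lemma 1.3, the number of $j$ in a group with $X_j\ge1$ has mean at least $e^{-o(x)}$ and second moment at most $e^{o(x)}$. Cauchy–Schwarz gives $\mathbb P(\zeta_l\ge1)\ge e^{-o(x)}$. Comparison with the upper tail in (1.6), for a suitable $z=o(x)$, yields

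$$\mathbb E\zeta_l\ge(1+\gamma)^{-1}-o(1).$$

Now consider $\zeta=k^{-1}\sum_l\zeta_l$. It is the maximum of $|k^{-1}\sum_l\pm X_{j_l}|$ over all signs and all choices of one index from each group. Each of these averages has variance at most $(C/k+o(1))/x$. By the lower tail in (1.6), with probability at least $1-e^{-z}$,

$$\max_j|X_j|\ge\zeta\ge1-2\gamma-o(1)-4\sqrt{(C/k+o(1))\,z/x}-C_\gamma\beta z .$$

For (b), take $\gamma=\varepsilon/8$, $k=1$, and $z$ a small fixed multiple of $x$.

For (c), take $\gamma=\varepsilon/8$, $z=(M+1)x$ and $k$ large. Now $\beta x\le C\sqrt\delta$, so the right side exceeds $1-\varepsilon/2$ when $\eta$ and then $\delta$ are small. Since $\chi\ge1$, some $p_j$ then has $|Z(p_j)|\ge(1-\varepsilon/2)\sqrt{2x}$. Finally apply Lemma 1.1, with $\varepsilon/2$ and exponent $M+2$, at each of the at most $e^x$ points $p_j$. □

We can now state the general law. For $T\subset\mathcal P$, let $T_n$ be the part of $T$ with first coordinate $n$. Suprema over empty sets are $0$.

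**THEOREM 1.5.** *Let $T\subset\mathcal P$ and $b:T\to(0,\infty)$. Suppose that $\|H\|\le1$ and that $b/n|H|$ is bounded on $T$. Suppose also that $\|H\|\to0$ and $b\to\infty$ uniformly on $T_n$ as $n\to\infty$. Put*

$$T^m=\{p\in T:\ m-1<b(p)\le m\},\qquad\kappa=\limsup_{m\to\infty}m^{-1}\ln^+N(T^m)\in[0,\infty].$$

*Then with probability one*

$$\limsup_{n\to\infty}\ \sup_{p\in T_n}G(p)/b(p)=\kappa .$$

*If $b/n|H|\to0$ uniformly on $T_n$, then with probability one*

$$\limsup_{n\to\infty}\ \sup_{p\in T_n}|Z(p)|/\sqrt{2b(p)}=\sqrt\kappa .$$

PROOF. For $m\ge2$, the set $T^m$ involves only finitely many $n$, and on it $n\ge n|H|\ge m/C$. Hence it is relatively compact. Fix $c>0$ and a suitable $D$. For any $\delta>0$, all points of $T^m$ are $(cm,\delta)$-regular once $m$ is large.

If $c>\kappa$, then $\sum_mN(T^m)e^{-cm}<\infty$. Theorem 1.4(a), Borel–Cantelli and (1.1) show that almost surely $G\le(1+C\varepsilon)cm$ on $T^m$ for all large $m$.

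If $0<c<\kappa$, then $N(T^m)\ge e^{cm}$ for infinitely many $m$. Theorem 1.4(b) shows in the same way that, for all large $m$ of this kind, some $p\in T^m$ has $G(p)\ge cm/(1+C\varepsilon)$.

Let $\varepsilon\to0$ and $c\to\kappa$ to get the first assertion. The second follows from

$$|Z|/\sqrt{2b}=\sqrt{G/b}\ \chi\big((G/b)(b/\lambda)\big),\tag{1.7}$$

because $\chi\ge1$ is continuous and $\chi(0)=1$. □

As a check, take $d=1$, $T_n=\{(n,t_0,a_n)\}$ and $b=\ln\ln n$ for large $n$, with $a_n\downarrow0$ and $na_n/\ln\ln n\to\infty$. Then $N(T^m)\asymp e^m$, and we recover the pointwise law of the iterated logarithm; cf. Hall (1981).

## 2. Arbitrary window-widths

Let $\mathcal H_n\subset GL_d$ be sets, infinitely many of them nonempty, with

$$\sup_{H\in\mathcal H_n}\|H\|\to0 .$$

Nothing else is assumed. Discarding finitely many $n$, we may suppose $\|H\|<1$. Put $z_n(H)=\ell(H)/n|H|$. Let $\mathcal Z\subset[0,\infty]$ be the set of limits of $z_{n_k}(H_k)$ with $n_k\to\infty$ and $H_k\in\mathcal H_{n_k}$. Condition (ii) corresponds to $\mathcal Z=\{0\}$.

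Identify a pair $(n,H)$ with $(n,0,H)\in\Gamma$. For finite $z\in\mathcal Z$ define

$$Q_m(z,\eta)=\{(n,H):\ H\in\mathcal H_n,\ m-1<\ell(H)\le m,\ |z_n(H)-z|<\eta\},$$

$$\theta(z,\eta)=\limsup_{m\to\infty}m^{-1}\ln^+N(Q_m(z,\eta)),\qquad\theta(z)=\lim_{\eta\downarrow0}\theta(z,\eta).$$

These exponents depend on the windows only. If $\mathcal Z=\{0\}$, then $\theta(0,\eta)$ does not depend on $\eta$. We then write $\theta$ for it, and $Q_m$ for $Q_m(0,1)$.

Let $U_0$ be the projection of $U$ on the coordinates $(r,B)$. Let $Q$ be a relatively compact set of pairs with $\|H\|\le1$, and let $J'\subset J$ be open and nonempty. Integrating out $t$ in (N3) gives

$$N(Q)\asymp\int_{QU_0}\frac{dn\,dH}{n|H|^d},\qquad N(J'\times Q)\asymp\int_{QU_0}\frac{dn\,dH}{n|H|^{d+1}},\tag{2.1}$$

where $J'\times Q=\{(n,t,H):t\in J',\ (n,H)\in Q\}$. Indeed, the $t$-section of $QU$ over $(n,H)\in QU_0$ has volume of order $|H|$. The corresponding section of $(J'\times Q)U$ contains $J'$ and lies within distance $1$ of it. In particular,

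$$N(J'\times Q)\asymp e^mN(Q)\qquad\text{if }m-1<\ell(H)\le m\text{ on }Q.\tag{2.2}$$

Theorem 1.5 does not cover the case $\infty\in\mathcal Z$, so we treat it first.

**LEMMA 2.1.** *If $\infty\in\mathcal Z$, then $\limsup_n\sup_{H\in\mathcal H_n}R_n(H)=\infty$ almost surely.*

PROOF. Pass to a subsequence with $H\in\mathcal H_n$, $x=\ell(H)$ and $r=n|H|/x\to0$. Put $k=\lceil xr^{1/4}\rceil$. Changing the sign of $K$ if necessary, we have $K\ge c_0>0$ on a bounded Borel set $E$ of positive measure.

A maximal packing of ellipsoids gives at least $ce^x$ points $t_j\in J$ for which the sets $E_j=t_j-HE$ are disjoint. Let $\nu_j$ count the points $\xi_1,\dots,\xi_n$ in $E_j$. Put $\pi_j=\mathbb P(\nu_j\ge k)$ and $\Pi=\sum_j\pi_j$. Note that $F(E_j)\asymp|H|$.

If $k=1$, then $\Pi\ge c\min(e^x,n)$. If $k\ge2$, then $k\le2xr^{1/4}\le n$ for large $n$, and

$$\pi_j\ge\big(nF(E_j)/k\big)^ke^{-2nF(E_j)}\ge\exp\{-Cxr^{1/4}\ln(1/r)\}=e^{-o(x)}.$$

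In both cases $\Pi\to\infty$.

Let $p_j=(n,t_j,H)$. Given $\nu_j$, the sum of $|K_{p_j}(\xi_i)|$ over the observations outside $E_j$ has mean $O(rx)=o(k)$. The centering of $S(p_j)$ is also $o(k)$. So the event

$$A_j=\{\nu_j\ge k,\ S(p_j)\ge c_0k/2\}$$

has probability $(1-o(1))\pi_j$, uniformly in $j$.

For $i\ne j$, the conditional probability $\mathbb P(\nu_j\ge k\mid\nu_i)$ decreases in $\nu_i$. Hence $\mathbb P(A_i\cap A_j)\le\pi_i\pi_j$, and by Cauchy–Schwarz

$$\mathbb P\Big(\bigcup_jA_j\Big)\ge(1-o(1))\frac{\Pi^2}{\Pi+\Pi^2}\to1.$$

On this union, $R_n(H)\ge ck/(x\sqrt r)\ge cr^{-1/4}\to\infty$. Borel–Cantelli along a further subsequence finishes the proof. □

The next theorem is our main result.

**THEOREM 2.2.** *Assume* (K), (F) *and $\sup_{H\in\mathcal H_n}\|H\|\to0$. Then with probability one*

$$\limsup_{n\to\infty}\ \sup_{H\in\mathcal H_n}R_n(H)=\sup_{z\in\mathcal Z}\ \sup_{t\in J}\ \sqrt{1+\theta(z)}\ \chi\!\left(\frac{(1+\theta(z))\,z}{f(t)}\right).\tag{2.3}$$

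*The right side is read as $\infty$ if $\infty\in\mathcal Z$ or if some $\theta(z)$ is infinite.*

PROOF. By Lemma 2.1 we may suppose that $\mathcal Z$ is a compact subset of $[0,\infty)$. For $z\in\mathcal Z$, $t_0\in\bar J$ and $\eta>0$, let

$$T=\{(n,t,H)\in\mathcal P:\ H\in\mathcal H_n,\ |z_n(H)-z|<\eta,\ |t-t_0|<\eta\},\qquad b=\ell(H).$$

Theorem 1.5 applies to $T$ and $b$. Since $Q_m(z,\eta)$ is nonempty for infinitely many $m$, (2.2) gives $\kappa=1+\theta(z,\eta)$.

Now use (1.7), noting that $b/\lambda=z_n(H)/f(t)$. If $\theta(z)=\infty$, the upper limit of $|Z|/\sqrt{2\ell}$ along $T$ is almost surely infinite. Otherwise, for small $\eta$, it lies almost surely between two constants that both tend to

$$\sqrt{1+\theta(z)}\ \chi\big((1+\theta(z))z/f(t_0)\big)$$

as $\eta\downarrow0$. This proves that the left side of (2.3) is at least the right side.

Conversely, suppose the right side is finite, and let $\varepsilon>0$. For each $(z,t_0)$ choose $\eta$ so that the upper limit along $T$ exceeds the right side by at most $\varepsilon$. Finitely many of the corresponding neighbourhoods cover the compact set $\mathcal Z\times\bar J$. For large $n$ they contain all points $(z_n(H),t)$ with $H\in\mathcal H_n$ and $t\in J$. The reverse inequality follows. □

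**COROLLARY 2.3.** *Let the assumptions of Theorem 2.2 hold.*

(a) *If $\mathcal Z=\{0\}$ and $\theta<\infty$, then almost surely the set of limits of $R_{n_k}(H_k)$, with $n_k\to\infty$ and $H_k\in\mathcal H_{n_k}$, equals $[1,\sqrt{1+\theta}\,]$.*

(b) *We have $\sup_{H\in\mathcal H_n}|R_n(H)-1|\to0$ almost surely if and only if $\mathcal Z=\{0\}$ and $\theta=0$. In every other case the constant in (2.3) is greater than $1$.*

PROOF. In (a), the largest limit is $\sqrt{1+\theta}$ by (2.3). To bound the limits from below, let $x=(1-\varepsilon)m$ and $M=(\theta+2)/(1-\varepsilon)$, and take $\delta$ from Theorem 1.4. For large $m$, (N1) covers $Q_m$ by at most $e^{(\theta+1)m}$ sets $(n_0,H_0)V_\delta$ with $(n_0,H_0)\in Q_m$.

By (2.2), Theorem 1.4(c) applies to each set $A=\{n_0\}\times J\times\{H_0\}$. If $(n,H)\in(n_0,H_0)V_\delta$, then $(n,t,H)\in(n_0,t,H_0)V_\delta$ for every $t\in J$. So outside probability $e^{-m}$, we have $R_n(H)\ge(1-\varepsilon)^{3/2}$ for all $(n,H)\in Q_m$. By Borel–Cantelli, all limits are at least $1$.

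Now let $0\le\theta'<\theta$. By (N2), for infinitely many $m$ the set $Q_m$ contains $\lceil e^{\theta'm}\rceil$ pairs, no two of them in a common cell. These pairs form a subfamily with exponent $\theta'$. By (2.3), $\sqrt{1+\theta'}$ is almost surely a limit. The set of limits is closed, so using rational $\theta'$ proves (a).

Part (b) follows from (a), from (2.3), and from the fact that $\chi>1$ on $(0,\infty)$. □

For a single sequence $a_n$ on the line satisfying (ii), the criterion is easy to read. Up to constants, $N(Q_m)$ is the number of blocks $[2^k,2^{k+1})$ that contain an $n$ with $m-1<\ell(a_n)\le m$. Under (iii) this number is $e^{o(m)}$. Thus Corollary 2.3 contains Stute's theorem, with (i) reduced to $a_n\to0$.

If $a_n$ is also decreasing, summing these counts over $m$ shows that

$$\theta=\limsup_{n\to\infty}\frac{\ln\ln n}{\ell(a_n)} .$$

For decreasing sequences, therefore, (ii) and (iii) together are necessary and sufficient. For $a_n=c\ln n/n$, formula (2.3) gives $\sup_{t\in J}\chi(1/(cf(t)))$. With the naive kernel and the uniform density, these two formulas give the boundary constants of Mason, Shorack and Wellner (1983).

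In the plane, conditions on the eigenvalues of the window do not suffice. Let $0<\gamma_1<\gamma_2$, $\gamma_1+\gamma_2<1$ and $\gamma>0$. Let $O_n$ be the rotation through the angle $n^{-\gamma}$, and put

$$H_n=O_n\operatorname{diag}(n^{-\gamma_1},n^{-\gamma_2})\,O_n^{\mathsf T}.$$

The volumes $|H_n|$ satisfy (i)–(iii), and the axes converge. On $Q_m$ we have $n\asymp\nu=e^{m/(\gamma_1+\gamma_2)}$, and

$$\|H_n^{-1}H_{n'}\|\asymp1+\nu^{\gamma_2-\gamma_1}|n^{-\gamma}-n'^{-\gamma}| .$$

The angles run through an interval of length of order $\nu^{-\gamma}$, in steps smaller than $\nu^{\gamma_1-\gamma_2}$. Hence $N(Q_m)\asymp\max(1,\nu^{\gamma_2-\gamma_1-\gamma})$. Almost surely, then, the limit points of $R_n(H_n)$ fill the interval

$$\left[1,\ \sqrt{1+\frac{(\gamma_2-\gamma_1-\gamma)^+}{\gamma_1+\gamma_2}}\ \right].$$

Stute's law holds for these deterministic windows exactly when $\gamma\ge\gamma_2-\gamma_1$.

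## 3. Estimation with rotated windows

When the window is selected from the data, its orientation is not known in advance. We now find the norming that allows for this. If $H$ has singular values $h_1\ge\dots\ge h_d$, put

$$\Lambda(H)=\ell(H)+\sum_{i<j}\ln\frac{h_i}{h_j}=\sum_{i=1}^d(2i-d)\ln h_i^{-1}.$$

For $\|H\|\le1$ we have $\ell\le\Lambda\le d\ell$. In the plane, $\Lambda(H)=2\ln h_2^{-1}$ depends only on the shorter axis. Let $[H]=\{OHO^{\mathsf T}:O\text{ orthogonal}\}$.

**LEMMA 3.1.** *Uniformly in $n$ and $\|H\|\le1$, we have $N(\{n\}\times J\times[H])\asymp e^{\Lambda(H)}$.*

PROOF. Consider the matrices $LB$ with $L\in[H]$, $\|B\|<2$ and $\|B^{-1}\|<2$. They are exactly the matrices whose ordered singular values $l_i$ satisfy $\frac12<l_i/h_i<2$. One inclusion is the standard bound for the singular values of a product. For the other, choose $L\in[H]$ with the same left singular vectors as the given matrix.

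The Jacobian of the singular value decomposition is a constant times $\prod_{i<j}(l_i^2-l_j^2)$; see Edelman and Rao (2005). By (2.1), the number in question is therefore of the order of

$$|H|^{-1}\int\prod_{i<j}\Big(\frac{l_i}{l_j}-\frac{l_j}{l_i}\Big)\prod_i\frac{dl_i}{l_i},$$

the integral being taken over that range of ordered $l_i$.

The integrand is at most $C\prod_{i<j}h_i/h_j$. For a matching lower bound, restrict $\ln(l_i/h_i)$ to $d$ fixed disjoint closed subintervals of $(-\ln2,\ln2)$, arranged in decreasing order. There $l_i/l_j\ge e^ch_i/h_j$ for $i<j$, so each factor is at least a constant times $h_i/h_j$. □

**THEOREM 3.2.** *Assume* (K) *and* (F). *Let $\varepsilon_n\to0$ and $c_n\to\infty$, and suppose that the sets*

$$\mathcal H_n=\{H:\ \|H\|\le\varepsilon_n,\ \ c_nn^{-1}\ln n\le|H|\le(\ln n)^{-c_n}\}$$

*are nonempty for large $n$. Then with probability one*

$$\sup_{H\in\mathcal H_n}\left|\ \sup_{L\in[H]}\ \sup_{t\in J}\frac{|Z(n,t,L)|}{\sqrt{2\Lambda(H)}}-1\right|\to0.\tag{3.1}$$

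*If moreover $\ln\varepsilon_n^{-1}=o(\ln n)$ and $c_n=o(\ln n/\ln\ln n)$, then $\sup_{H\in\mathcal H_n}R_n(H)\to\sqrt d$ almost surely.*

PROOF. Apply Theorem 1.5 to $T_n=\{n\}\times J\times\mathcal H_n$, for large $n$, with $b=\Lambda$. Note that $\Lambda\le d\ln n=o(n|H|)$.

On $T^m$ we have $\ln\ln n\le m/c_n=o(m)$, and each $\ln h_i^{-1}$ lies in $[0,m]$. Divide the range of $n$ into dyadic blocks, and the range of $(\ln h_i^{-1})_i$ into cubes of side $1/2$. This splits $T^m$ into $e^{o(m)}$ pieces. Each piece lies in a set $(\{n\}\times J\times[H])U$ with $\Lambda(H)\le m$. Lemma 3.1 now gives $N(T^m)\le e^{m+o(m)}$. Hence $\kappa\le1$, which is the upper half of (3.1).

For the lower half, let $x=(1-\varepsilon)m$ and $M=3/(1-\varepsilon)$, and take $\delta$ from Theorem 1.4. By (2.1) and (N1), for large $m$ the pairs $(n,H)$ occurring in $T^m$ are covered by $e^{2m}$ sets $(n_0,H_0)V_\delta$ centered at such pairs. By Lemma 3.1, Theorem 1.4(c) applies to each set $\{n_0\}\times J\times[H_0]$.

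Suppose that $(n,0,H)=(n_0,0,H_0)(r,0,B)$ with $(r,0,B)\in V_\delta$. For orthogonal $O$,

$$(n,t,OHO^{\mathsf T})=(n_0,t,OH_0O^{\mathsf T})\,(r,0,OBO^{\mathsf T}),$$

and the last factor is again in $V_\delta$. So outside probability $e^{-m}$, the ratio in (3.1) is at least $(1-\varepsilon)^{3/2}$ for all pairs of level $m$. Borel–Cantelli completes the proof of (3.1).

Finally, $\mathcal H_n$ is a union of sets $[H]$. By (3.1),

$$\sup_{H\in\mathcal H_n}R_n(H)=(1+o(1))\sup_{H\in\mathcal H_n}\sqrt{\Lambda(H)/\ell(H)},$$

and the last supremum is at most $\sqrt d$. Under the additional conditions, $\mathcal H_n$ contains, for large $n$, a matrix with $h_1=\dots=h_{d-1}=\varepsilon_n$ and $|H|=n^{-1/2}$. For this matrix $\Lambda/\ell\to d$. □

If only the diagonal matrices in $\mathcal H_n$ are admitted, the count in the preceding proof gives $N(Q_m)=e^{o(m)}$ whenever $Q_m$ is nonempty, and the limit is $1$ by Corollary 2.3. The factor $\sqrt d$ is thus due to the choice of axes. Since (3.1) is uniform, its upper half holds for any window chosen in $\mathcal H_n$ from the data, even one that depends on $t$. Its lower half shows that, for this purpose, $\Lambda$ cannot be reduced by a constant factor for any shape of window in $\mathcal H_n$.

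## REFERENCES

[1] ADLER, R. J., SUBAG, E. and TAYLOR, J. E. (2012). Rotation and scale space random fields and the Gaussian kinematic formula. *Ann. Statist.* **40** 2910–2942.

[2] ALEXANDER, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields* **75** 379–423.

[3] DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

[4] DEHEUVELS, P. and OUADAH, S. (2013). Uniform-in-bandwidth functional limit laws. *J. Theoret. Probab.* **26** 697–721.

[5] DING, J., ELDAN, R. and ZHAI, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* **43** 3468–3493.

[6] EDELMAN, A. and RAO, N. R. (2005). Random matrix theory. *Acta Numer.* **14** 233–297.

[7] EINMAHL, U. and MASON, D. M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.* **13** 1–37.

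[8] EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[9] FRIEZE, A. M. (1990). On the independence number of random graphs. *Discrete Math.* **81** 171–175.

[10] GINÉ, E. and GUILLOU, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 907–921.

[11] HALL, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. verw. Gebiete* **56** 47–61.

[12] KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

[13] MASON, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32** 1391–1418.

[14] MASON, D. M., SHORACK, G. R. and WELLNER, J. A. (1983). Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrsch. verw. Gebiete* **65** 83–97.

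[15] MASSART, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

[16] SHAFIE, K., SIGAL, B., SIEGMUND, D. and WORSLEY, K. J. (2003). Rotation space random fields with an application to fMRI data. *Ann. Statist.* **31** 1732–1771.

[17] STUTE, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

[18] STUTE, W. (1984). The oscillation behavior of empirical processes: the multivariate case. *Ann. Probab.* **12** 361–379.

[19] VARRON, D. (2008). A limited in bandwidth uniformity for the functional limit law of the increments of the empirical process. *Electron. J. Stat.* **2** 1043–1064.
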